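# The Exact Minimax Risk of Noisy Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noisy sorting model, each pair among $n$ items is compared with probability $p$, and the stronger item wins with probability $\frac12+\lambda$. The minimax rate of this model is known up to constant factors. We determine the minimax risk itself, to first order, throughout the range $1/n\lesssim p\lambda^2\ll1$. When $p\lambda^2\gg 1/n$, the excess logarithmic loss of predicting a new comparison from $N$ observed ones is $(1+o(1))\,n/N$ at every noise level. The Kendall tau risk is then $(c+o(1))\,n/(4p\lambda^2)$, where $c$ is determined by a distributional fixed-point equation. An algorithm running in nearly linear time attains both risks up to a factor $1+\varepsilon$. The main step is a conservation law, which implies that the fixed-point equation has exactly one solution. As further consequences, we solve the planted ranking model at its critical scale $\lambda\asymp n^{-1/2}$ and prove the Bethe formula, conjectured by Cantwell and Moore, for linear extensions of sparse random partial orders.

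## 1 Introduction

Noisy sorting is the basic permutation-based model of ranking from pairwise comparisons. There are $n$ items in an unknown order. Each pair is compared with probability $p$, and a comparison agrees with the order with probability $\frac12+\lambda$. Mao, Weed and Rigollet (2018) proved that the minimax rate in the Kendall tau distance is $n/(p\lambda^2)\wedge n^2$ when $\lambda$ is bounded away from $\frac12$. They traced the absence of a logarithmic factor to the geometry of the symmetric group, whose doubling dimension is of order $n$.

A rate does not say whether a procedure makes full use of the data. The risk is inversely proportional to the number of comparisons, so a constant factor lost in the risk costs the same factor in sample size. In a regular parametric model, the Fisher information provides an exact benchmark. Noisy sorting has no Fisher information: the parameter is a permutation, the likelihood jumps, and the error in locating each item depends on the errors in locating its opponents. In this work, we find the exact benchmark and show that it can be reached efficiently.

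**Our contributions.** We assume only that the signal per pair, $p\lambda^2$, tends to zero. This covers $o(n^2)$ comparisons at any noise level, including no noise, as well as complete tournaments with a weak signal.

- When consistent ranking is possible, we obtain the exact minimax risks of ranking and of prediction. The prediction risk does not depend on $\lambda$, and it equals that of a regular model with $2n$ parameters.
- In the critical window $p\lambda^2\asymp1/n$, we obtain the limits of both risks and of the mutual information.
- We give an algorithm that runs in nearly linear time and comes within a factor $1+\varepsilon$ of both risks. Hence there is no statistical-computational gap, even in the leading constant.

All three results rest on the uniqueness of the solution to a cavity equation. We prove uniqueness by showing that the free energy of adding an item does not depend on the item's position. Side information increases this quantity at a random position and decreases it at the top position, so it cannot change it at all.

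**Related work.** For $p=1$ and fixed $\lambda$, Braverman and Mossel (2008) achieve error $O(n)$ in polynomial time. Geissmann et al. (2025) do so in time $O(n\log n)$ when $\lambda>\frac14$. The multistage algorithm of Mao et al. (2018) handles partial observations up to logarithmic factors, for fixed $\lambda$ and sampling with replacement. Graf et al. (2024) allow a vanishing margin, again up to logarithmic factors. For $p=1$, Kunisky et al. (2024) locate the recovery threshold at $\lambda\asymp n^{-1/2}$. These works do not determine the leading constant of the risk.

Cantwell and Moore (2022) derived belief propagation for ranking on sparse graphs, and conjectured that the Bethe entropy is asymptotically exact for sparse random partial orders. In the sparse case, our recursion is the distributional form of theirs. Variational formulas for the mutual information are known for Gaussian models of finite rank (Lelarge and Miolane, 2019; Chen et al., 2022), but they do not by themselves rule out several fixed points. Uniqueness holds for the Ising model on trees (Yu and Polyanskiy, 2022) and can fail for Potts models (Gu and Polyanskiy, 2023). Gamarnik and Ramanan (2019) used a different conserved quantity to prove uniqueness for a continuous hardcore model on regular trees. The law $n/N$ has a precedent in the learning curve of Amari (1993) for noiseless classifiers of fixed dimension.

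We borrow several tools. Revealing a few labels to derive a fixed-point equation for the posterior is due to Montanari (2008). Computing a free energy by adding one variable follows Aizenman et al. (2003). Holding out groups of vertices appears in Mossel et al. (2016), and cloning Bernoulli observations appears in Brennan et al. (2019). Our preliminary ranking is a variant of the multistage algorithm of Mao et al. (2018).

**Organization.** Section 2 defines the model and the risks, and Section 3 states the results. Section 4 establishes uniqueness for the cavity recursion. Section 5 proves the main theorems, and Section 6 lists open problems.

**Notation.** We write $\mathfrak S_n$ for the set of permutations of $[n]=\{1,\dots,n\}$ and set $\operatorname{sgn}(0)=0$. Logarithms are natural, $\|\cdot\|$ is the norm of $L^2[0,1]$, and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ stands for universal constants. Convergence of measures is weak convergence.

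## 2 Problem formulation

### 2.1 Sampling model

Item $i$ has rank $\pi^*(i)$ for an unknown $\pi^*\in\mathfrak S_n$, and we put $S_{ij}=\operatorname{sgn}(\pi^*(i)-\pi^*(j))$. The parameters $p\in(0,1]$ and $\lambda\in(0,\frac12]$ are known. Define
$$\theta=2\lambda,\qquad \kappa=p\theta^2,\qquad N=p\binom n2 .$$
We observe $Y_{ij}=-Y_{ji}\in\{0,\pm1\}$, independently for $i<j$, where $0$ means that the pair is not compared and
$$\mathbb P(Y_{ij}=y)=p\,\frac{1+\theta yS_{ij}}2,\qquad y=\pm1 .$$
In the terminology of Mao et al. (2018), this is sampling without replacement from the matrix $M_n^*(\lambda)$. The parameters may depend on $n$, and all asymptotic statements refer to sequences with
$$n\to\infty,\qquad \kappa\to0,\qquad \theta\to\vartheta\in[0,1].$$

### 2.2 Measures of performance

The Kendall tau distance $d_{\mathsf{KT}}$ counts the pairs that two permutations order differently. Let $P_{ij}=(1+\theta S_{ij})/2$ be the probability that $i$ beats $j$. The minimax risks of ranking and of prediction are
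$$R_n^{\mathsf{KT}}=\inf_{\hat\pi}\max_{\pi^*}\mathbb E\,d_{\mathsf{KT}}(\hat\pi,\pi^*),\qquad 
R_n^{\mathsf{KL}}=\inf_{\hat P}\max_{\pi^*}\mathbb E\sum_{i<j}\mathsf{KL}\big(\mathsf{Ber}(P_{ij})\,\|\,\mathsf{Ber}(\hat P_{ij})\big).$$
Estimators may be randomized. Relabeling the items at random shows that both quantities equal the Bayes risks under the uniform prior. We realize this prior by letting $\pi^*$ be the ranks of independent uniform *labels* $X_1,\dots,X_n\in[0,1]$.

If $\hat P_{ij}=(1+\theta\hat q_{ij})/2$, the prediction loss of a pair is $\theta^2\ell_\theta(S_{ij},\hat q_{ij})$, where
$$\ell_\theta(s,q)=\int_q^s\frac{s-u}{1-\theta^2u^2}\,du\le\log\frac2{1+sq}.\tag{2.1}$$
This function is convex in $q$. In terms of the posterior means $q_{ij}=\mathbb E[S_{ij}\mid Y]$, we have
$$R_n^{\mathsf{KT}}=\frac12\binom n2-\frac12\,\mathbb E\max_\pi\sum_{i<j}\operatorname{sgn}(\pi(i)-\pi(j))\,q_{ij},\qquad 
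R_n^{\mathsf{KL}}=\theta^2\sum_{i<j}\mathbb E\,\phi_\theta(q_{ij}).\tag{2.2}$$
Here $\phi_\theta(q)$ is the expectation of $\ell_\theta(S,q)$ for a sign $S$ with mean $q$, namely
$$\phi_\theta(q)=\sum_{k\ge1}\frac{\theta^{2k-2}(1-q^{2k})}{2k(2k-1)}.$$
It is continuous in $(\theta,q)\in[0,1]\times[-1,1]$ and is at most $\log 2$.

## 3 Main results

### 3.1 Exact minimax risk of noisy sorting

**Theorem 1.** *If $n\kappa\to\infty$, then*
$$R_n^{\mathsf{KL}}=(1+o(1))\,\frac np\qquad\text{and}\qquad R_n^{\mathsf{KT}}=(c(\vartheta)+o(1))\,\frac n{4p\lambda^2}.$$
*Here $c(\vartheta)=\lim_{\beta\to\infty}\beta\rho(\beta)/2=\sup_{\beta>0}\beta\rho(\beta)/2\in(0,1]$, with $\rho$ defined in (3.3).*

The excess logarithmic loss on a new, uniformly chosen pair is therefore $(1+o(1))\,n/N$. For a regular model with $k$ parameters, the classical value is $k/(2N)$.

The constant $c(\vartheta)$ can be bracketed explicitly. By (2.2), $R_n^{\mathsf{KT}}$ is at least $\frac12\sum_{i<j}\mathbb E(1-|q_{ij}|)$. It is at most $\frac12\sum_{i<j}\mathbb E(1-q_{ij}^2)$, which is the risk of a draw from the posterior. The series for $\phi_\theta$ gives $\phi_\theta(0)(1-q^2)\le\phi_\theta(q)\le\theta^{-1}\operatorname{artanh}(\theta)(1-|q|)$, so
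$$\frac{\theta}{2\operatorname{artanh}\theta}\le\frac{\theta^2R_n^{\mathsf{KT}}}{R_n^{\mathsf{KL}}}\le\frac1{2\phi_\theta(0)}\le1.\tag{3.1}$$
The ratio in the middle tends to $c(\vartheta)$. In particular, $\frac12\le c(0)\le1$.

When $\lambda\to0$, we have $\phi_\theta(q)=(1+o(1))(1-q^2)/2$ uniformly in $q$. Theorem 1 then gives two more explicit constants. The minimax risk for the loss $\|\hat P-P\|_F^2$ is $(1+o(1))\,n/p$, and a posterior draw has Kendall tau risk $(1+o(1))\,n/(4p\lambda^2)$.

### 3.2 The critical window

Let $\mathcal P$ be the set of probability measures on $[0,1]$, which we call *beliefs*. For $\eta,\zeta\in\mathcal P$, define
$$\sigma_\eta(t)=\int\operatorname{sgn}(t-x)\,\eta(dx),\qquad q(\eta,\zeta)=\int\sigma_\zeta\,d\eta=-q(\zeta,\eta).$$
The metric $\|\sigma_\eta-\sigma_\zeta\|$ induces the weak topology, in which $\mathcal P$ is compact. The function $q$ is continuous at every pair of atomless beliefs.

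A *belief law* is a probability measure $\mu$ on $\mathcal P$ whose mean is Lebesgue measure. We write $\bar\mu(dx,d\eta)=\eta(dx)\mu(d\eta)$, which is the joint law of a uniform label and its posterior. Let $\mu_0$ be the point mass at Lebesgue measure.

Fix $\beta>0$ and $\vartheta\in[0,1]$. We describe what is learned about a new item when the beliefs about its opponents have law $\mu$. Put
$$Q(s,t)=\beta\int\sigma_\eta(s)\sigma_\eta(t)\,\mu(d\eta).$$
This kernel is continuous, because $\int|\sigma_\eta(s)-\sigma_\eta(t)|\,d\mu=2|s-t|$. Under a reference measure $\mathbb P_\circ$, define a likelihood process $L$ on $[0,1]$ as follows.

- If $\vartheta>0$, draw a Poisson number, with mean $D=\beta/\vartheta^2$, of independent points $(\eta_j,y_j)\sim\mu\otimes\mathrm{Unif}\{\pm1\}$. Set $L(t)=\prod_j(1+\vartheta y_j\sigma_{\eta_j}(t))$.
- If $\vartheta=0$, let $W$ be a measurable centered Gaussian process with covariance $Q$. Set $L(t)=\exp(W(t)-Q(t,t)/2)$.

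In both cases,
$$\mathbb E_\circ L(t)=1,\qquad \mathbb E_\circ[L(s)L(t)]=e^{Q(s,t)}.\tag{3.2}$$
Let $\mathbb P_x$ be the measure with density $L(x)$ with respect to $\mathbb P_\circ$. Under $\mathbb P_x$, the Poisson intensity is multiplied by $1+\vartheta y\sigma_\eta(x)$, while the Gaussian process acquires the mean $Q(\cdot,x)$.

Set $Z=\int_0^1L(t)\,dt$ and $\xi(dt)=L(t)\,dt/Z$, so that $\xi$ is the posterior of a uniform label $x$. We define $T\mu$ to be the law of $\xi$ under $\int_0^1\mathbb P_x\,dx$.

By Proposition 4 below, $T$ has a unique fixed point $\mu_*$, which is supported on atomless beliefs. For independent $\eta,\eta'\sim\mu_*$, and with $Z$ built from $\mu_*$, define
$$\begin{gathered}\rho(\beta)=\frac12-\frac12\sup_h\mathbb E\big[\operatorname{sgn}(h(\eta)-h(\eta'))\,q(\eta,\eta')\big],\\ J(\beta)=\mathbb E\,\phi_\vartheta(q(\eta,\eta')),\qquad F(\beta)=\mathbb E_\circ[Z\log Z].\end{gathered}\tag{3.3}$$
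The supremum is over measurable scores $h:\mathcal P\to\mathbb R$, and the dependence on $\vartheta$ is suppressed.

**Theorem 2.** *If $n\kappa\to\beta\in(0,\infty)$, then*
$$R_n^{\mathsf{KT}}\Big/\binom n2\to\rho(\beta)>0,\qquad \theta^{-2}R_n^{\mathsf{KL}}\Big/\binom n2\to J(\beta)>0 .$$
*Under the uniform prior, $I(\pi^*;Y)/n$ converges to*
$$\mathcal I(\beta)=\frac12\int_0^\beta J(b)\,db=\beta\phi_\vartheta(0)-F(\beta)-\frac\beta2J(\beta).\tag{3.4}$$

The case $p=1$, $\vartheta=0$ is the critical regime of Kunisky et al. (2024).

For $\lambda=\frac12$ and $p=\beta/n$, the posterior is uniform on the linear extensions of the observed partial order. If $\mathsf e_n$ is their number, (3.4) gives
$$\frac1n\,\mathbb E\log\frac{\mathsf e_n}{n!}\to\big(F(\beta)-\beta\log2\big)+\frac\beta2J(\beta).$$
The two terms are the vertex and edge terms of the Bethe entropy, written in terms of messages. This is the limit conjectured by Cantwell and Moore (2022).

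### 3.3 Efficient sorting

Call $h$ a *step score* if it is constant on the cells of a partition of $\mathcal P$ generated by finitely many balls, centered at histograms and with $\mu_*$-null boundaries. Restricting to step scores does not change the supremum in (3.3). Indeed, one can discretize the values of a measurable score and then approximate its level sets in $\mu_*$-measure by unions of cells.

The **Cavity Sorting** ($\mathsf{CS}$) algorithm takes a depth $r$, a step score $h$ and a number $\delta\in(0,1)$. Let $K=\lceil\log\log n\rceil$, with $n$ large enough that $K>r$.

1. Give each item an independent uniform color $\chi(i)\in[K]$.
2. For $A\subseteq[K]$ with $|A|\le r$ and for $\chi(i)\notin A$, define a belief $\zeta_i^A$. If $|A|=r$, it is Lebesgue measure. Otherwise, put $A'=A\cup\{\chi(i)\}$ and let $\zeta_i^A$ have density proportional to
$$t\mapsto\prod_{j:\,\chi(j)\notin A'}\Big(1+\theta Y_{ij}\,\sigma_{\zeta_j^{A'}}\big(\lceil Kt\rceil/K\big)\Big).$$
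Here and below, a function with integral zero is normalized to Lebesgue measure.
3. Put $\zeta_i=\zeta_i^\varnothing$. Sort the items by $h(\zeta_i)$, breaking ties at random, and predict $\hat q_{ij}=(1-\delta)\,q(\zeta_i,\zeta_j)$.

Every belief is a histogram with $K$ bins, so the expected cost is $O(K^{r+1}(n+N))$ arithmetic operations.

When $n\kappa\to\infty$, we use **Block Sorting** ($\mathsf{BS}$), with parameters $\varepsilon\in(0,\frac12)$ and $b\ge1$.

1. Split the data into two samples. If $\theta\le p$, apply Lemma 11 with weights $\varepsilon$ and $1-\varepsilon$. If $\theta>p$, send each comparison to the first sample with probability $\varepsilon$ and otherwise to the second. Let $(p_2,\theta_2)$ be $((1-\varepsilon)p,(1-\varepsilon)\theta)$ in the former case and $(\frac{(1-\varepsilon)p}{1-\varepsilon p},\theta)$ in the latter.
2. Compute the preliminary ranking $\tilde\pi$ of Lemma 12 from the first sample. Cut it into consecutive blocks of $m=\lfloor b/(p_2\theta_2^2)\rfloor$ items, with a uniformly random offset.
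3. In each complete block, run $\mathsf{CS}$ on the second sample with parameters $(p_2,\theta_2)$.
4. Order all remaining pairs as in $\tilde\pi$. For these pairs, put $u=|\tilde\pi(i)-\tilde\pi(j)|$ and predict $\hat q_{ij}=\operatorname{sgn}(\tilde\pi(i)-\tilde\pi(j))\,(1-(1+\kappa u)^{-3})$.

The predictions are stored implicitly, and each can be evaluated in $O(K)$ operations.

**Theorem 3.** *Fix $\gamma>0$. In the setting of Theorem 1, the algorithm $\mathsf{BS}$ with suitable fixed parameters has worst-case risks at most $(1+\gamma)R_n^{\mathsf{KT}}$ and $(1+\gamma)R_n^{\mathsf{KL}}$ for all large $n$. The same holds for $\mathsf{CS}$ in the setting of Theorem 2. Both algorithms use $O((n+N)\log^2n)$ arithmetic operations in expectation.*

The parameters and the implied constant depend only on $\gamma$ and $\vartheta$, and also on $\beta$ in the critical window.

## 4 The cavity recursion and a conservation law

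**Proposition 4.** *For every $\beta>0$ and $\vartheta\in[0,1]$, the map $T$ has exactly one fixed point $\mu_*$ among belief laws, and $T^r\mu_0\to\mu_*$.*

By (3.2), the map $x\mapsto L(x)$ is continuous in $L^2(\mathbb P_\circ)$, so $x\mapsto\mathbb P_x$ is continuous in total variation. Since $\int_0^1\mathbb P_x(Z=0)\,dx=0$, it follows that $Z>0$ almost surely under every $\mathbb P_x$. Direct computation gives $\mathbb E_xL(t)^2\le e^{3\beta}$. Moreover, under any belief law, a fixed point of $[0,1]$ is almost surely not an atom of $\eta$.

**Lemma 5.** *Let $L_n$ be nonnegative measurable processes with $\sup_{n,t}\mathbb EL_n(t)^2<\infty$, whose finite-dimensional distributions converge to those of $L$ under $\mathbb P_x$. Then $\big(\int L_n,\ L_n\,dt/\int L_n\big)$ converges in law to $(Z,\xi)$ under $\mathbb P_x$.*

*Proof.* Let $g$ be continuous and let $U_1,\dots,U_k$ be independent uniform variables. The average $k^{-1}\sum_ag(U_a)L_n(U_a)$ approximates $\int gL_n$ with mean squared error $O(1/k)$, uniformly in $n$, and the same holds for $L$. For fixed $k$, these averages converge in law. Hence $\int gL_n$ converges in law to $\int gL$ for every $g$, which is convergence of the random measures. Normalization is continuous where $Z>0$. ∎

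Write $\mu\preceq\mu'$ if there is a coupling of $\eta\sim\mu$ and $\eta'\sim\mu'$ with $\mathbb E[\eta'\mid\eta]=\eta$. Such couplings are closed under weak limits, so this relation is preserved in the limit. Also, $\mu_0\preceq\mu$ for every belief law $\mu$. With $v(\mu)=\int\|\sigma_\eta\|^2d\mu$, any such coupling satisfies
$$\mathbb E\|\sigma_{\eta'}-\sigma_\eta\|^2=v(\mu')-v(\mu).\tag{4.1}$$
Moreover, if $Q$ and $Q'$ are the kernels of $\mu$ and $\mu'$, then $\Gamma=Q'-Q$ is the covariance kernel of $\sqrt\beta(\sigma_{\eta'}-\sigma_\eta)$.

**Lemma 6.** *The map $T$ is continuous. If $\mu\preceq\mu'$, then $T\mu\preceq T\mu'$, and the two likelihood processes can be realized together with a $\sigma$-field $\mathcal G$ so that*
$$L(t)=\mathbb E_\circ[L'(t)\mid\mathcal G]\ \text{ for all } t,\qquad L(1)=L'(1).\tag{4.2}$$

*Proof.* If $\mu_k\to\mu$, then the law of $(\sigma_\eta(x),\sigma_\eta(t_1),\dots,\sigma_\eta(t_l))$ converges for any fixed points. So the finite-dimensional distributions of $L$ under $\mathbb P_x$ converge, and Lemma 5 gives continuity.

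Now let $\mu\preceq\mu'$. If $\vartheta>0$, attach a coupled belief $\eta_j'$ to each point $(\eta_j,y_j)$, and let $\mathcal G$ be generated by the original points. If $\vartheta=0$, obtain $W'$ by adding to $W$ an independent Gaussian process with covariance $\Gamma$, and let $\mathcal G$ be generated by $W$. The first identity in (4.2) is immediate. The second holds because $\sigma_\eta(1)=\sigma_{\eta'}(1)=1$ almost surely.

By (4.2), $\xi$ is the posterior in the primed experiment when only $\mathcal G$ is observed. It is therefore the conditional expectation of $\xi'$ given $\mathcal G$, which proves $T\mu\preceq T\mu'$. ∎

The next lemma is the conservation law.

**Lemma 7.** *If $T\mu=\mu$, then $\mathbb E_x\log Z=\mathbb E_\circ[Z\log Z]$ for every $x\in[0,1]$.*

*Proof.* Put $\Phi(x)=\mathbb E_x\log Z\in[-\infty,\infty)$. Its integral over $[0,1]$ is the finite number $\mathbb E_\circ[Z\log Z]$, so it suffices to show that $\Phi$ is constant.

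Let $\mu_x$ be the law of $\xi$ under $\mathbb P_x$. The fixed-point property means that $\bar\mu(dx,d\eta)=dx\,\mu_x(d\eta)$. Therefore, in total variation norm,
$$\frac{d}{dx}\big[\sigma_\eta(x)\,\mu(d\eta)\big]=2\mu_x(d\eta).\tag{4.3}$$
Under $\mathbb P_x$, let $\xi'\sim\mu_x$ be an independent copy of $\xi$, and write $q=q(\xi,\xi')$. Exchanging the two copies shows that the law of $q$ is symmetric about zero.

*The case $\vartheta=0$.* Here $\Phi(x)=\mathbb E_\circ\log\int L(t)e^{Q(t,x)}dt$. By (4.3), the derivative $\partial_xQ(t,x)=2\beta\int\sigma_\eta(t)\,\mu_x(d\eta)$ exists and is bounded. Hence $\Phi'(x)=2\beta\,\mathbb E_xq=0$.

*The case $\vartheta>0$.* The Poisson intensity under $\mathbb P_x$ is
$$\nu_x(d\eta,y)=\tfrac D2\,(1+\vartheta y\sigma_\eta(x))\,\mu(d\eta).$$
It has total mass $D$, and by (4.3) its derivative in $x$ is $D\vartheta y\,\mu_x(d\eta)$. For $a>0$, the function $\psi=\log(Z+a)$ is $O(k+1)$ on configurations of $k$ points. We may thus differentiate $\mathbb E_x\psi=e^{-D}\sum_k\frac1{k!}\int\psi\,d\nu_x^{\otimes k}$ term by term. Adding a point $(\eta,y)$ multiplies $Z$ by $1+\vartheta yq(\xi,\eta)$, so
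$$\mathbb E_{x_2}\psi-\mathbb E_{x_1}\psi=D\vartheta\int_{x_1}^{x_2}\mathbb E_x\log\frac{Z(1+\vartheta q)+a}{Z(1-\vartheta q)+a}\,dx.\tag{4.4}$$
As $a\downarrow0$, the logarithm converges to $2\operatorname{artanh}(\vartheta q)$ and is dominated by the absolute value of this limit. If $\vartheta<1$, the limit is bounded, and it has mean zero by symmetry. The right side of (4.4) therefore tends to zero, and $\Phi$ is constant by monotone convergence.

If $\vartheta=1$, the same argument applies once we check integrability. For $u\in(0,1)$, let $B=\{1-q\le u\}$. Under $\bar\mu\otimes\bar\mu$, the conditional probability of $x<x'$ given the two beliefs is $(1-q)/2$. Hence
$$\iint_{x<x'}(\mu_x\otimes\mu_{x'})(B)\,dx\,dx'\le u.$$
The total variation distance between $\mu_x$ and $\mu_{x'}$ is at most the total mass of $|\nu_x-\nu_{x'}|$, which is $2D|x-x'|$. Restricting the integral to $x<x'<x+\sqrt u$ gives
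$$\int_0^1(\mu_x\otimes\mu_x)(B)\,dx\le(2D+2)\sqrt u .$$
Together with the symmetry of $q$, this shows that $\int_0^1\mathbb E_x|\operatorname{artanh}q|\,dx<\infty$. ∎

*Proof of Proposition 4.* By Lemma 6, $T^k\mu_0\preceq T^l\mu_0$ for $k\le l$. By (4.1), this sequence is Cauchy in Wasserstein distance. Its limit $\mu$ is a fixed point, and $\mu\preceq\mu'$ for every fixed point $\mu'$.

Realize $\mu$ and $\mu'$ as in (4.2), so that $Z=\mathbb E_\circ[Z'\mid\mathcal G]$. Apply Lemma 7 at $x=1$ to both fixed points. Since $L(1)=L'(1)$ is $\mathcal G$-measurable, Jensen's inequality gives
$$\mathbb E_\circ[Z'\log Z']=\mathbb E_\circ[L(1)\log Z']\le\mathbb E_\circ[L(1)\log Z]=\mathbb E_\circ[Z\log Z].$$
The function $z\log z$ is strictly convex, so this forces $Z'=Z$ almost surely. By (3.2),
$$0=\mathbb E_\circ Z'^2-\mathbb E_\circ Z^2=\sum_{k\ge0,\ l\ge1}\frac1{k!\,l!}\iint Q(s,t)^k\,\Gamma(s,t)^l\,ds\,dt .$$
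Every integrand is a positive semidefinite kernel by the Schur product theorem, so every term is nonnegative. In particular $\iint\Gamma^2=0$, and $\Gamma\equiv0$ by continuity. Thus $\sigma_{\eta'}=\sigma_\eta$ almost surely, and $\mu'=\mu$. ∎

## 5 Proofs of the main results

Until the end of Section 5.2, we assume that $n\kappa\to\beta\in(0,\infty)$. The following lemma connects the finite model with the map $T$.

**Lemma 8.** *For each $n$, let $(x_j,\zeta_j)$ be at most $n$ deterministic points of $[0,1]\times\mathcal P$, with $\frac1n\sum_j\delta_{(x_j,\zeta_j)}\to\bar\mu$ for a belief law $\mu$. Let $x^{(n)}\to x$, and let $g_n:[0,1]\to[0,1]$ be measurable maps converging pointwise to the identity. Let $Y_j\in\{0,\pm1\}$ be independent, with $\mathbb P(Y_j=y)=p\,(1+\theta y\operatorname{sgn}(x^{(n)}-x_j))/2$ for $y=\pm1$. Then the conclusion of Lemma 5 holds for*
$$L_n(t)=\prod_j\big(1+\theta Y_j\,\sigma_{\zeta_j}(g_n(t))\big).$$

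*Proof.* We have $\mathbb EL_n(t)^2\le(1+3\kappa)^n$. Fix $t_1,\dots,t_l$ and write $\sigma_j(t)=\sigma_{\zeta_j}(g_n(t))$. Under $(X,\eta)\sim\bar\mu$, almost surely $X\ne x$ and $\eta$ has no atom at any $t_a$. So the empirical law of $(\operatorname{sgn}(x^{(n)}-x_j),\sigma_j(t_1),\dots,\sigma_j(t_l))$ converges to the law of $(\operatorname{sgn}(x-X),\sigma_\eta(t_1),\dots,\sigma_\eta(t_l))$. Note also that $\mathbb E[\operatorname{sgn}(x-X)\mid\eta]=\sigma_\eta(x)$.

If $\vartheta>0$, then $np\to D$. The Poisson limit theorem, applied to the terms with $Y_j\neq0$, gives convergence of the finite-dimensional distributions.

If $\vartheta=0$, we expand
$$\log L_n(t)=\theta\sum_jY_j\sigma_j(t)-\frac{\theta^2}2\sum_jY_j^2\sigma_j(t)^2+O\Big(\theta^3\sum_jY_j^2\Big).$$
The first term has summands bounded by $\theta\to0$, mean tending to $Q(t,x)$, and covariance tending to $Q$. It is asymptotically Gaussian by Lindeberg's theorem. The second term has mean tending to $-Q(t,t)/2$ and variance $O(\theta^2)$. The remainder has mean absolute value $O(\theta)$. ∎

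### 5.1 Analysis of Cavity Sorting

For later use, we allow a few observations to be erased.

**Lemma 9.** *Fix $r$. For each $n$, fix $\pi^*$ and a set of $o(n^2)$ pairs on which $Y$ is replaced by zero. With $x_i=\pi^*(i)/n$, the output of $\mathsf{CS}$ satisfies $\frac1n\sum_i\delta_{(x_i,\zeta_i)}\to\overline{T^r\mu_0}$ in probability.*

*Proof.* We show by induction on $k$ that, for every deterministic sequence of sets $A$ of size $r-k$,
$$\frac1n\sum_{\chi(i)\notin A}\delta_{(x_i,\zeta_i^A)}\to\overline{T^k\mu_0}\quad\text{in probability}.$$
The case $k=0$ holds because $r/K\to0$.

For the inductive step, choose $\alpha_n\to0$ so that all but $\alpha_nn$ items lie in at most $\alpha_nn$ erased pairs, and call these items good. Take any sequence of colors $a\notin A$ and put $A'=A\cup\{a\}$. Let $\mathcal H$ be generated by the coloring and by the comparisons among items with colors outside $A'$. The beliefs $\zeta_j^{A'}$ are $\mathcal H$-measurable. Given $\mathcal H$, the beliefs $\zeta_i^A$ with $\chi(i)=a$ are independent, and each has the form studied in Lemma 8.

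Let $\psi$ be continuous on $[0,1]\times\mathcal P$. Put $\Psi(x)=\mathbb E_x\psi(x,\xi)$, where $\xi$ is built from $T^{k-1}\mu_0$. This is a continuous function of $x$. Lemma 8 holds along every convergent sequence of labels, so the inductive hypothesis yields
$$\max_{i\text{ good},\ \chi(i)=a}\big|\mathbb E[\psi(x_i,\zeta_i^A)\mid\mathcal H]-\Psi(x_i)\big|\to0\quad\text{in probability}.$$
By conditional independence,
$$\mathbb E\Big|\sum_{\chi(i)=a}\big(\psi(x_i,\zeta_i^A)-\Psi(x_i)\big)\Big|=o(n/K)+O\big(\sqrt{n/K}\big)=o(n/K).$$
This bound is uniform in $a$, since the sequence of colors was arbitrary. Summing over $a$ and using $\frac1n\sum_{\chi(i)\notin A}\Psi(x_i)\to\int_0^1\Psi$ completes the induction. ∎

After averaging over ties, the losses of $\mathsf{CS}$ on a pair are
$$\tfrac12\big(1-\operatorname{sgn}(h(\zeta_i)-h(\zeta_j))\operatorname{sgn}(x_i-x_j)\big)\quad\text{and}\quad\ell_\theta\big(\operatorname{sgn}(x_i-x_j),(1-\delta)q(\zeta_i,\zeta_j)\big).$$
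We may replace $\theta$ by $\vartheta$ at a uniform cost $o(1)$. Both functions are then bounded and continuous $\bar\mu_*\otimes\bar\mu_*$-almost everywhere. By Lemma 9 and Proposition 4, their expected averages approach their integrals against $\bar\mu_*\otimes\bar\mu_*$ as $n\to\infty$ and then $r\to\infty$. By convexity and (2.1), the second integral is at most $J(\beta)+\delta\log2$.

Consequently, for every $\varepsilon'>0$ there are $h$, $\delta$ and $r$ such that
$$\limsup_n\frac{\mathbb E\,d_{\mathsf{KT}}(\hat\pi,\pi^*)}{\binom n2}\le\rho(\beta)+\varepsilon',\qquad 
\limsup_n\frac{\mathbb E\sum_{i<j}\ell_\theta(S_{ij},\hat q_{ij})}{\binom n2}\le J(\beta)+\varepsilon'.\tag{5.1}$$
The sequences in Lemma 9 are arbitrary. Hence (5.1) is uniform over $\pi^*$ and over erased sets obeying any given $o(n^2)$ bound.

### 5.2 Proof of Theorem 2

We now work under the uniform prior. Let $\mathcal G_k=\sigma(Y,X_1,\dots,X_k)$, and let $\eta_j^{(k)}$ be the law of $X_j$ given $\mathcal G_k$. For $j>k$, the distribution $\mu_{n,k}$ of this belief does not depend on $j$. By (4.1),
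$$e_{n,k}:=v(\mu_{n,k+1})-v(\mu_{n,k})=\mathbb E\big\|\sigma_{\eta_n^{(k+1)}}-\sigma_{\eta_n^{(k)}}\big\|^2,\qquad \sum_ke_{n,k}\le1 .$$

Add an item $0$, with an independent uniform label and comparisons $Y_{0j}$ drawn with the same $p$ and $\theta$. Let $\langle\cdot\rangle$ denote integration of $x=(x_1,\dots,x_n)$ against the law of the labels given $\mathcal G_k$, and put
$$\Lambda(t)=\Big\langle\prod_{j=1}^n\big(1+\theta Y_{0j}\operatorname{sgn}(t-x_j)\big)\Big\rangle .$$
The posterior of $X_0$ given $\mathcal G_k$ and the new comparisons has density $\Lambda/\int\Lambda$.

**Lemma 10.** *If $k=o(n)$ and $e_{n,k}\to0$, then $M_n=\frac1n\sum_j\delta_{(X_j,\eta_j^{(k)})}$ converges to $\bar\mu_*$ in probability, and $\mathbb E\log\int\Lambda\to F(\beta)$.*

*Proof.* Write $\eta_j=\eta_j^{(k)}$. For $t\in[0,1]$, let $s=(\operatorname{sgn}(t-x_j))_{j\le n}$, let $\bar s=\langle s\rangle$, and let $\Sigma(t)$ be the covariance matrix of $s$ under $\langle\cdot\rangle$. For $j>k+1$,
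$$\Sigma_{k+1,j}(t)=\mathbb E\big[\operatorname{sgn}(t-X_{k+1})\big(\sigma_{\eta_j^{(k+1)}}(t)-\sigma_{\eta_j}(t)\big)\,\big|\,\mathcal G_k\big].$$
By Jensen's inequality and exchangeability,
$$\int_0^1\mathbb E\|\Sigma(t)\|_F^2\,dt\le n+n^2e_{n,k}=o(n^2).\tag{5.2}$$
Pass to a subsequence along which $M_n$ converges in law to a random measure $M$. We identify $M$ in three steps.

*The limit comes from a belief law.* Let $\psi$ be continuous on $\mathcal P$. The conditional second moment of $\frac1n\sum_j\psi(\eta_j)(\operatorname{sgn}(t-X_j)-\sigma_{\eta_j}(t))$ is at most $\|\psi\|_\infty^2\|\Sigma(t)\|_F/n$. By (5.2),
$$\int\psi(\eta)\,\big(\operatorname{sgn}(\cdot-x)-\sigma_\eta\big)\,dM=0\quad\text{in }L^2[0,1],\text{ almost surely}.$$
Taking a countable dense family of $\psi$ shows that, under $M$, the law of $x$ given $\eta$ is $\eta$. The first marginal of $M$ is uniform. Thus $M=\bar\mu$ for a random belief law $\mu$.

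*The belief about the new item has law $T\mu$.* Let $L_n(t)=\prod_j(1+\theta Y_{0j}\bar s_j)$. Let $\mathbb E'$ average over the $Y_{0j}$ as independent fair signs, each observed with probability $p$. Uniformly over $a,a'\in[-1,1]^n$,
$$\mathbb E'\prod_j(1+\theta Y_{0j}a_j)(1+\theta Y_{0j}a_j')=\prod_j(1+\kappa a_ja_j')=e^{\kappa a\cdot a'}+o(1).$$
With $s'$ an independent copy of $s$, it follows that
$$\mathbb E'(\Lambda(t)-L_n(t))^2=\big\langle e^{\kappa s\cdot s'}-2e^{\kappa s\cdot\bar s}+e^{\kappa\bar s\cdot\bar s}\big\rangle+o(1).$$
Both $s\cdot s'$ and $s\cdot\bar s$ have mean $\bar s\cdot\bar s$ and variance at most $2n\|\Sigma(t)\|_F$. By (5.2), the last display tends to zero after taking expectations and integrating in $t$.

Given $\mathcal G_k$, the true law of $(Y_{0j})_j$ has density $\int\Lambda$ with respect to the law used in $\mathbb E'$, and $\mathbb E'(\int\Lambda)^2\le e^{n\kappa}$. The Cauchy–Schwarz inequality gives $\mathbb E\int|\Lambda-L_n|\to0$.

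Denote the posteriors in the enlarged system by $\eta_j^+$. Applying Lemma 8 conditionally on $M_n$ and $X_0$, we find that $(M_n,\int\Lambda,\eta_0^+)$ converges in law to $(\bar\mu,Z,\xi)$. Given $\mu$, the pair $(Z,\xi)$ is built from $\mu$ and drawn under $\int\mathbb P_x\,dx$. In particular, $\xi$ has conditional law $T\mu$.

*The other beliefs barely change.* Put $V(x)=\int_0^1\prod_j(1+\theta Y_{0j}\operatorname{sgn}(u-x_j))\,du$, so that $\langle V\rangle=\int\Lambda$. With covariances taken under $\langle\cdot\rangle$,
$$\sigma_{\eta_j^+}(t)-\sigma_{\eta_j}(t)=\frac{\operatorname{Cov}(s_j,V)}{\langle V\rangle},\qquad \sum_j\operatorname{Cov}(s_j,V)^2\le\|\Sigma(t)\|_F\,\langle V^2\rangle .$$
Changing measure to $\mathbb E'$ cancels the denominator, and $\mathbb E'\langle V^2\rangle\le e^{n\kappa}$. Therefore
$$\frac1n\sum_j\mathbb E\big|\sigma_{\eta_j^+}(t)-\sigma_{\eta_j}(t)\big|\le\mathbb E\big(e^{n\kappa}\|\Sigma(t)\|_F/n\big)^{1/2},$$
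and the integral of the right side over $t$ tends to zero.

Hence the empirical measure of $\eta_0^+,\eta_{k+1}^+,\dots,\eta_n^+$ converges to the same $\mu$, jointly with the variables above. These beliefs are exchangeable, so given their empirical measure, $\eta_0^+$ is a draw from it. In the limit, $\xi$ has conditional law $\mu$.

Thus $T\mu=\mu$ almost surely, and $\mu=\mu_*$ by Proposition 4. Finally, $\log\int\Lambda$ is uniformly integrable, because $\mathbb E\int\Lambda\le e^{n\kappa}$ and $\mathbb E(\int\Lambda)^{-1}\le1$. ∎

**Removing the revealed labels.** Choose $1\le k\le\sqrt n$ with $e_{n,k}\le1/\lfloor\sqrt n\rfloor$. By Lemma 10,
$$v(\mu_{n,0})\le v(\mu_{n,1})\le v(\mu_{n,k})\to v(\mu_*).$$
On the other hand, $1-v(\mu_{n,0})$ is the smallest mean squared error with which $\operatorname{sgn}(\cdot-X_i)\in L^2[0,1]$ can be estimated from $Y$. Since $\max_i|X_i-\pi^*(i)/n|\to0$ in probability, Lemma 9 shows that the estimates $\sigma_{\zeta_i}$ have average error tending to $1-v(T^r\mu_0)$. Letting $r\to\infty$ gives $\liminf v(\mu_{n,0})\ge v(\mu_*)$.

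Hence $e_{n,0}\to0$, and Lemma 10 applies with $k=0$. From now on, $\eta_j=\eta_j^{(0)}$.

**The risks.** We have $q_{12}=\mathbb E[\sigma_{\eta_2^{(1)}}(X_1)\mid Y]$ and $q(\eta_1,\eta_2)=\mathbb E[\sigma_{\eta_2}(X_1)\mid Y]$. The pair $(\eta_2^{(1)},\eta_2)$ converges in law to $(\eta,\eta)$ with $\eta\sim\mu_*$. Weak convergence to an atomless measure implies uniform convergence of distribution functions, so
$$\mathbb E|q_{12}-q(\eta_1,\eta_2)|\le\mathbb E\sup_t\big|\sigma_{\eta_2^{(1)}}(t)-\sigma_{\eta_2}(t)\big|\to0.\tag{5.3}$$
By Lemma 10 and exchangeability, $(\eta_1,\eta_2)$ converges in law to $\mu_*\otimes\mu_*$. The limit of the prediction risk now follows from (2.2).

For the Kendall tau risk, the upper bound is (5.1). For the lower bound, partition $\mathcal P$ into finitely many cells with $\mu_*$-null boundaries, and let $\tilde\eta$ be a fixed representative of the cell of $\eta$. Replace $q_{ij}$ by $q(\tilde\eta_i,\tilde\eta_j)$ in (2.2). By (5.3) and the almost sure continuity of $q$, the resulting error per pair tends to zero as $n\to\infty$ and then the mesh tends to zero.

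The new maximum is attained by a permutation in which the items of each cell are consecutive. Indeed, suppose that a cell occupies two separate runs. Moving the first run next to the second, and moving the second next to the first, change the objective by multiples of the same number with opposite signs. One of these moves reduces the number of runs without decreasing the objective.

There are finitely many orders of the cells, and each is given by a score $h$. For each of them, the objective per pair converges in probability to $\mathbb E[\operatorname{sgn}(h(\eta)-h(\eta'))\,q(\tilde\eta,\tilde\eta')]$. Letting the mesh tend to zero gives $\liminf R_n^{\mathsf{KT}}/\binom n2\ge\rho(\beta)$.

**The mutual information.** Write $I_n=I(\pi^*;Y)$. This quantity is multilinear in the observation probabilities of the pairs, so
$$\partial_pI_n=\theta^2\binom n2\,\mathbb E\,\phi_\theta(q_{12}'),$$
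where $q_{12}'$ is the posterior mean of $S_{12}$ computed without $Y_{12}$. One entry of $Y$ carries information at most $\kappa$, so Pinsker's inequality gives $\mathbb E(q_{12}-q_{12}')^2\le2\kappa\to0$. Integrating over the observation probability from $0$ to $p$ gives $I_n/n\to\frac12\int_0^\beta J$ by bounded convergence.

Next, let $\mathcal Z_n=\int\prod_{i<j}(1+\theta Y_{ij}\operatorname{sgn}(x_i-x_j))\,dx$. Then $I_n=\binom n2\kappa\phi_\theta(0)-\mathbb E\log\mathcal Z_n$, and adding an item multiplies $\mathcal Z_n$ by $\int\Lambda$. By Lemma 10, the increment $I_{n+1}-I_n$, at fixed $p$ and $\theta$, tends to $\beta\phi_\vartheta(0)-F(\beta)$. Summing these bounded increments over all sizes up to $n$ gives
$$\beta\,\mathcal I(\beta)=\int_0^\beta\big(b\,\phi_\vartheta(0)-F(b)\big)\,db .$$
The functions $J$ and $F$ are limits along every admissible sequence, so a diagonal argument shows that they are continuous. Differentiating the last identity proves (3.4).

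**Entropy bounds.** We finish by showing that
$$\log\frac2{\rho(\beta)}-2\le\mathcal I(\beta)\le\log\lceil\beta\rceil+\frac12.\tag{5.4}$$
For the upper bound, divide $[0,1]$ into $\lceil\beta\rceil$ equal bins. The bin indices of the labels have entropy $n\log\lceil\beta\rceil$. Given these indices, only pairs in a common bin carry information, and each carries at most $\kappa$. Hence $I_n\le n\log\lceil\beta\rceil+\binom n2\kappa/\lceil\beta\rceil$.

For the lower bound, we use inversion tables as in Mao et al. (2018). Given the Bayes estimator $\hat\pi$, the permutation $\pi^*$ is determined by $n$ nonnegative integers whose sum is $d_{\mathsf{KT}}(\hat\pi,\pi^*)$. A nonnegative integer variable with mean $a$ has entropy at most $1+\log(1+a)$. By concavity,
$$I_n\ge\log n!-n-n\log(1+R_n^{\mathsf{KT}}/n).$$
This proves (5.4). In particular $\rho(\beta)>0$, and $J(\beta)\ge\rho(\beta)$ by (3.1). ∎

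### 5.3 A preliminary ranking

The next two lemmas hold for all $n$, $p$ and $\theta$.

**Lemma 11.** *Let $\alpha_1,\dots,\alpha_l\in(0,1)$ have sum at most one. From $Y$ one can generate $l$ samples from the model with the same $\pi^*$ and parameters $(\alpha_kp,\alpha_k\theta)$, independent given $\pi^*$. The cost is $O(l)$ operations per observed comparison.*

*Proof.* We treat each pair separately. In the target distribution, the set $A\subseteq[l]$ of samples containing the pair is nonempty with probability $p'\le p$. If the pair is observed, then with probability $p'/p$ draw $A$ from its target law conditioned to be nonempty. In all other cases, take $A=\varnothing$.

Given $A\ne\varnothing$, the target law of the outcomes $z\in\{\pm1\}^A$ has the form $\nu(z)(1+S_{ij}\,\omega(z))$, where $\nu$ is a symmetric distribution and
$$\omega(z)=\tanh\sum_{k\in A}z_k\operatorname{artanh}(\alpha_k\theta).$$
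Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $|\omega|\le\theta$. Draw $z\sim\nu$. Output $z$ with probability $(1+Y_{ij}\,\omega(z)/\theta)/2$, and output $-z$ otherwise. Given $Y_{ij}$, the output has law $\nu(z)(1+Y_{ij}\,\omega(z)/\theta)$. Averaging over the observed outcome, whose mean is $\theta S_{ij}$, gives the target law. ∎

**Lemma 12.** *There is an estimator $\tilde\pi$, computable in $O((n+N)\log^2n)$ expected operations, such that for every $\pi^*$,*
$$\frac1n\sum_i\mathbb E\,|\tilde\pi(i)-\pi^*(i)|^4\le C\kappa^{-4}.$$

*Proof.* Apply Lemma 11 with $l=\lceil\log n\rceil$ and $\alpha_k=2^{-k}$. The $k$th sample $Y^{(k)}$ has parameters $(p_k,\theta_k)$ and signal $\kappa_k=8^{-k}\kappa$. Put $a_k=16^k/\kappa$.

Starting from an arbitrary permutation $\pi_{l+1}$, we construct $\pi_l,\dots,\pi_1$. Let $E_k$ be the $L^{2^{k+1}}$ norm of $\pi_k(i)-\pi^*(i)$, taken over the randomness and a uniform item $i$. We show that $E_k\le Ba_k$ for a large universal constant $B$. This is clear for $k=l+1$, and the case $k=1$ proves the lemma.

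Given $\tau=\pi_{k+1}$, put $w=\lceil B^{4/3}a_k\rceil$, and let $\pi_k$ sort the scores
$$u_i=\tau(i)+\frac12\sum_{j:\,0<|\tau(i)-\tau(j)|\le w}\Big(\frac{Y_{ij}^{(k)}}{p_k\theta_k}-\operatorname{sgn}(\tau(i)-\tau(j))\Big).$$
Note that $\pi^*(i)=\tau(i)+\frac12\sum_j(S_{ij}-\operatorname{sgn}(\tau(i)-\tau(j)))$. Given $\tau$, the error $u_i-\pi^*(i)$ is therefore the sum of a noise term and a bias term.

The noise is a sum of independent centered variables, each bounded by $1/\kappa_k$, with total variance at most $w/\kappa_k$. By Bernstein's inequality, its $L^{2^{k+1}}$ norm is at most $C(\sqrt{wa_k}+a_k)$.

The bias is at most the number of items $j$ outside the window that $\tau$ inverts with $i$. Put $\Delta_i=|\tau(i)-\pi^*(i)|$. An inverted pair satisfies $|\tau(i)-\tau(j)|\le\Delta_i+\Delta_j$, so the bias is at most
$$\sum_{j:\,|\tau(i)-\tau(j)|>w}\frac{2(\Delta_i^2+\Delta_j^2)}{(\tau(i)-\tau(j))^2}.$$
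Minkowski's inequality, applied over the offsets $\tau(j)-\tau(i)$, bounds the $L^{2^{k+1}}$ norm of this sum by $8E_{k+1}^2/w$.

Sorting gives a permutation closest to $u$ in every $\ell_s$ norm with $s\ge1$, so it at most doubles the error. Consequently,
$$E_k\le C\big(\sqrt{wa_k}+a_k+E_{k+1}^2/w\big)\le CB^{2/3}a_k\le Ba_k$$
when $B$ is large enough. Each stage costs $O(N+n\log n)$ expected operations. ∎

### 5.4 Proofs of Theorems 1 and 3

In the critical window, Theorem 3 follows from (5.1) and Theorem 2. Assume from now on that $n\kappa\to\infty$.

We treat the two losses together. For ranking, let $R_n=R_n^{\mathsf{KT}}$ and $G(b)=b\rho(b)/2$. For prediction, use the loss $\ell_\theta$, and let $R_n=\theta^{-2}R_n^{\mathsf{KL}}$ and $G(b)=bJ(b)/2$.

**Lower bound.** Fix $b>0$ and let $m=\lfloor b/\kappa\rfloor$, so that $m\to\infty$ and $m=o(n)$. Reveal which items occupy each consecutive block of $m$ ranks. Comparisons across blocks then carry no information, and the complete blocks are independent instances with $m$ items. Hence $R_n\ge\lfloor n/m\rfloor R_m$. By Theorem 2,
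$$\liminf_n\ \kappa R_n/n\ge\sup_{b>0}G(b).\tag{5.5}$$

**The two samples of $\mathsf{BS}$.** Note that $\min(p,\theta)\le\kappa^{1/3}\to0$. In both cases of Step 1, the first sample follows the model with signal at least $\varepsilon^3\kappa$. By Lemma 12, the displacements $\Delta_i=|\tilde\pi(i)-\pi^*(i)|$ satisfy
$$\frac1n\sum_i\mathbb E\Delta_i^4\le C(\varepsilon^3\kappa)^{-4}.\tag{5.6}$$

Given $\pi^*$ and the first sample, the second sample follows the model with parameters $(p_2,\theta_2)$, except that a set $\mathcal E$ of pairs is erased. The set $\mathcal E$ is empty if $\theta\le p$, and it consists of the pairs of the first sample otherwise. Thus each pair lies in $\mathcal E$ with probability at most $\kappa^{1/3}$. In both cases,
$$\theta_2\to\vartheta,\qquad(1-\varepsilon)^3\kappa\le p_2\theta_2^2\le\kappa .$$
Below, $m$ denotes the block size used by $\mathsf{BS}$.

**Pairs inside complete blocks.** Let $H=\kappa^{-1/6}$. If two items share a block and their true ranks differ by more than $3Hm$, then one of them has displacement greater than $Hm$. By (5.6) and Markov's inequality, the expected number of erased pairs inside blocks is at most
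$$3Hmn\,\kappa^{1/3}+Cmn\,(\varepsilon^3\kappa Hm)^{-4}=o(mn).$$
Hence, outside a vanishing expected fraction of the blocks, each block has $o(m^2)$ erased pairs. The loss of $\mathsf{CS}$ per pair is bounded, so the exceptional blocks contribute $o(n/\kappa)$.

To the other blocks we apply (5.1), conditionally on the first sample and the blocks, with $\beta=b$ and $\varepsilon'=\varepsilon/b$. Their total expected loss is at most
$$(1-\varepsilon)^{-3}\big(G(b)+\varepsilon+o(1)\big)\,n/\kappa .$$

**The remaining pairs.** By (2.1), either loss of a remaining pair at distance $u$ in $\tilde\pi$ is at most
$$(1+\kappa u)^{-3}+(1+3\kappa u)\,\mathbb 1\{\tilde\pi\text{ inverts the pair}\}.$$
There are at most two incomplete blocks, and they contribute $O(\kappa^{-2})=o(n/\kappa)$.

The random offset separates a pair with probability at most $u/m$. Charge each inverted pair to its endpoint $i$ with the larger displacement, for which $u\le2\Delta_i$. By (5.6), the separated pairs contribute at most
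$$\frac nm\sum_{u\ge1}\frac u{(1+\kappa u)^3}+\frac Cm\sum_i\mathbb E\big(\Delta_i^2+\kappa\Delta_i^3\big)\le\frac{C}{\varepsilon^{9}b}\cdot\frac n\kappa .$$

**Matching the bounds.** The worst-case risk $R_n^{\mathsf{BS}}\ge R_n$ of the algorithm therefore satisfies
$$\limsup_n\ \kappa R_n^{\mathsf{BS}}/n\le(1-\varepsilon)^{-3}\big(G(b)+\varepsilon\big)+C\varepsilon^{-9}/b.\tag{5.7}$$
Comparing with (5.5) shows that $\sup G<\infty$. Let $b\to\infty$ along a sequence attaining $\liminf_{b\to\infty}G(b)$, and then let $\varepsilon\to0$. We obtain
$$\lim_n\ \kappa R_n/n=\lim_{b\to\infty}G(b)=\sup_{b>0}G(b)\in(0,\infty).$$
By (5.7), the algorithm comes within a factor $1+\gamma$ of this limit, for both losses, when $\varepsilon$ is small and $b$ is large. The running time follows from Lemma 12 and the cost of $\mathsf{CS}$. This proves Theorem 3.

**The prediction constant.** Let $c'=\lim_{b\to\infty}bJ(b)/2$. By (3.4), $\mathcal I(\beta)=(c'+o(1))\log\beta$ as $\beta\to\infty$. We have also shown that $\beta\rho(\beta)/2\le c(\vartheta)$, so (5.4) gives
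$$\log\frac\beta{c(\vartheta)}-2\le\mathcal I(\beta)\le\log\lceil\beta\rceil+\frac12 .$$
Hence $c'=1$, and $R_n^{\mathsf{KL}}=(1+o(1))\,\theta^2n/\kappa=(1+o(1))\,n/p$. Finally, $c(\vartheta)\le1$ by (3.1). This completes the proof of Theorem 1. ∎

## 6 Discussion and open problems

The last step of the proof shows why the prediction constant is universal. The dimension of the symmetric group fixes the growth of the mutual information at $n\log(n\kappa)$, whatever the noise level. That alone determines the prediction constant only on average over many scales of $p$. Uniqueness of the fixed point and the block decomposition determine it at each scale.

Several questions remain. We do not know a closed form for $c(\vartheta)$, even at $\vartheta=0$. Our proof gives no rate for the convergence $T^r\mu_0\to\mu_*$, so the dependence of the running time on $\gamma$ is not explicit. We have also assumed that $\lambda$ is known and that $p\lambda^2\to0$.

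Finally, our results concern comparisons that are correct with probability exactly $\frac12+\lambda$. When this is only a lower bound on the probability, Mao et al. (2018) showed that the rate is unchanged. Whether the constant is unchanged as well is open.

## References

M. Aizenman, R. Sims and S. Starr (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Physical Review B* 68.

S. Amari (1993). A universal theorem on learning curves. *Neural Networks* 6.

M. Braverman and E. Mossel (2008). Noisy sorting without resampling. *SODA*.

M. Brennan, G. Bresler and W. Huleihel (2019). Universality of computational lower bounds for submatrix detection. *COLT*.

G. Cantwell and C. Moore (2022). Belief propagation for permutations, rankings, and partial orders. *Physical Review E* 105. arXiv:2110.00513.

H.-B. Chen, J.-C. Mourrat and J. Xia (2022). Statistical inference of finite-rank tensors. *Annales Henri Lebesgue* 5.

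D. Gamarnik and K. Ramanan (2019). Uniqueness of Gibbs measures for continuous hardcore models. *Annals of Probability* 47.

B. Geissmann, S. Leucci, C.-H. Liu and P. Penna (2025). An optimal sorting algorithm for persistent random comparison faults. arXiv:2508.19785.

M. Graf, A. Carpentier and N. Verzelen (2024). Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356.

Y. Gu and Y. Polyanskiy (2023). Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688.

D. Kunisky, D. Spielman and X. Yu (2024). Inference of rankings planted in random tournaments. arXiv:2407.16597.

M. Lelarge and L. Miolane (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probability Theory and Related Fields* 173.

C. Mao, J. Weed and P. Rigollet (2018). Minimax rates and efficient algorithms for noisy sorting. *Algorithmic Learning Theory*. arXiv:1710.10388.

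A. Montanari (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

E. Mossel, J. Neeman and A. Sly (2016). Consistency thresholds for the planted bisection model. *Electronic Journal of Probability* 21.

Q. Yu and Y. Polyanskiy (2022). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.
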